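\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\title{The exact cost of reducing mixed-type PCA to Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mixed-type principal component analysis (PCA), continuous, positive, count and binary variables depend on shared Gaussian components. We ask whether $n$ such observations can be converted, without knowledge of the loadings, into a sample from Gaussian PCA, and how much signal the conversion must lose. For small loadings, we give a rank-based conversion whose total variation error vanishes for any number $p$ of variables. One version needs no knowledge of the distributions or links, so that every correlation-based Gaussian method carries over with its guarantees. When the total signal tends to zero, we find the largest signal strength that any conversion can retain. It is the Fisher information if $p=o(n)$, and for binary and count variables only then. If $p/n\to\infty$, it is a smaller constant given by optimal transport. For symmetric binary data the two constants are $2/\pi$ and $4/\pi^2$. In the opposite direction, when $p/n\to\infty$, thresholding is the optimal way to produce binary data from Gaussian data, while Poisson and exponential data cannot be produced at any constant cost.
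\end{abstract}

\section{Introduction}

\subsection{Problem description and past approaches}

Much of the theory of high-dimensional PCA concerns the Gaussian spiked model, also called probabilistic PCA (PPCA) \citep{tipping}. \citet{heinonen} extend PPCA to mixed-type data by letting linear combinations of Gaussian components drive normal, exponential, Poisson and Bernoulli variables. They estimate a latent covariance matrix so that sparse PCA, scree plots and other familiar tools can be applied to it. They leave open the asymptotics beyond consistency, the estimation of the latent dimension and the treatment of further distributions.

One question underlies all three: is mixed-type PCA the same statistical problem as PPCA? Suppose that the data could be converted into a Gaussian sample, up to a vanishing error in total variation. Then every Gaussian method and limit theorem would apply without a new proof. This is the comparison of experiments of \citet{lecam}.

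Earlier work suggests that such a conversion should exist, with each variable weighted by its Fisher information. This is so in smooth nonparametric generalized linear models \citep{grama}. In low-rank matrix models the principle is called channel universality \citep{lesieur}. It has been proved for the mutual information \citep{krzakala,guionnet} and for a restricted class of tests \citep{kunisky}. These matrix results compare particular quantities and do not convert the data. The same is true of the error bounds for rank-based estimators of latent correlations \citep{han,fan}.

Conversions in total variation appear in average-case complexity. \citet{bbh}, \citet{bb} and \citet{bh} relate Gaussian sparse PCA to planted clique and to the spiked Wigner model. \citet{lou} convert Gaussian observations into non-Gaussian ones, entry by entry, with a polylogarithmic loss of signal. For non-Gaussian sample covariance matrices, \citet{bubeck} obtain a total variation approximation under independent log-concave entries when $p^3$ is small relative to $n$. We know of no earlier conversion of mixed-type PCA into PPCA, nor of any determination of the signal that it must lose.

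\subsection{Our contributions}

We construct a conversion and show that the Fisher information is, in high dimension, the wrong constant. Let $s$ be the score function of a variable, $Q_s$ its quantile function and $\Phi$ the standard normal distribution function. Put
\begin{align}\label{eq:IJ}
\cI=\int_0^1 Q_s(u)^2\,du,\qquad
\cJ=\left\{\int_0^1 Q_s(u)\Phi^{-1}(u)\,du\right\}^2 .
\end{align}
Here $\cI$ is the Fisher information, and $\sqrt{\cJ}$ is the largest covariance that the score can have with a standard normal variable. Thus $\cJ\le\cI$, with equality only for a Gaussian score. We have three main results, all for small individual loadings.

First, a polynomial-time procedure turns mixed-type data into a standardized PPCA sample, with an error bound that is free of the numbers of variables and components (Theorem~\ref{theo:main}). One version does not require the distributions or links to be known (Corollary~\ref{cor:free}).

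Second, for vanishing total signal, the procedure can retain any signal factor below $\cJ$ in every dimension, and any factor below $\cI$ when $p=o(n)$. No conversion, efficient or not, exceeds $\cI$, and none exceeds $\cJ$ when $p/n\to\infty$. For binary and count data, $\cI$ can be approached if and only if $p=o(n)$ (Theorem~\ref{theo:optimal}).

Third, the opposite conversion is governed by yet another constant when $p/n\to\infty$. We determine it for all four variable types. It is infinite for Poisson and exponential data (Theorem~\ref{theo:reverse}).

The procedure builds on known devices. Replacing ranks by the order statistics of an artificial Gaussian sample is due to \citet{bell}, and efficient rank scores are classical \citep{hajek}. Random rotations were used in reductions to sparse PCA by \citet{bbh} and \citet{bb}. Our proof combines Lindeberg's replacement method with a dimension-free bound on what a rotation does to a non-Gaussian block of rows.

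\subsection{Manuscript structure}

Section~\ref{sec:proc} gives the model, the procedure and the three theorems. Section~\ref{sec:ex} evaluates the constants and treats sparse loadings and the latent dimension. Section~\ref{sec:disc} describes what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\section{The Gaussianization procedure}\label{sec:proc}

\subsection{Model}

Let $\{\cD_j(\theta):\theta\in\R\}$, $j=1,\ldots,p$, be families of distributions on $\R$. We observe an $n\times p$ matrix $X$ with
\begin{align}\label{eq:model}
X_{ij}\mid Z_i\sim\cD_j(a_j'Z_i),\qquad Z_i\sim\N_d(0,I_d).
\end{align}
The rows are independent, and the entries of a row are independent given $Z_i$. The loading matrix $A$ has rows $a_j'$ and equals $U\Lambda^{1/2}$ in the notation of \citet{heinonen}. We write $P_A$ for the law of $X$, and measure the total signal and the largest loading by
\[
\lambda=\sum_j|a_j|^2,\qquad \delta=\max_j|a_j|.
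\]

\begin{assumption}\label{as:reg}
There is $M\ge1$ such that, for all $j$ and $|\theta|\le1/M$, the law $\cD_j(\theta)$ has a density $f_{j,\theta}$ with respect to $\cD_j(0)$, and
\[
\|f_{j,\theta}-1-\theta s_j-\theta^2r_j\|_2\le M|\theta|^3
\]
for some functions with $\|s_j\|_4,\|r_j\|_2\le M$. The norms are taken under $\cD_j(0)$. The score $s_j$ is non-decreasing and has positive variance.
\end{assumption}

The four types of \citet{heinonen} are $\N(\mu+\theta,\tau^2)$, $\mathrm{Exp}(e^{\mu+\theta})$, $\mathrm{Poi}(e^{\mu+\theta})$ and $\mathrm{Ber}(\Phi(\mu+\theta))$. They satisfy Assumption~\ref{as:reg} for bounded $\mu$ and $\log\tau$, once the exponential variables are multiplied by $-1$.

Given signal factors $c_1,\ldots,c_p\ge0$, let $\Sigma_c$ have entries $\sqrt{c_jc_l}\,a_j'a_l$. Then $\N_p(0,I_p+\Sigma_c)$ is PPCA with loadings $\sqrt{c_j}\,a_j$. Our target is its standardized form $\N_p(0,R_c)$, where $R_c$ is the correlation matrix of $I_p+\Sigma_c$. The sample correlation matrix has the same law in both forms. Standardization cannot be avoided, since the marginal law of a binary variable with $\mu=0$ says nothing about its loading.

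\subsection{Transformation of the data}

Fix a block size $b\ge2$. Put $q=b-1$ and $\HH=\{v\in\R^b:\sum_rv_r=0\}$. To each variable we assign a random vector $w\in\HH$, called its \emph{template}. Given an integer $1\le m\le n$, the procedure is as follows.
\begin{enumerate}
\item Form $N=\lfloor n/b\rfloor$ blocks of $b$ rows, discarding any remainder.
\item In each block and column, rank the $b$ values, breaking ties at random. Draw an independent copy of the template and replace the value of rank $r$ by $w_r$.
\item Express these columns in a fixed orthonormal basis of $\HH$, so that each block becomes a $q\times p$ matrix. Stack the blocks and append $m$ rows of independent $\N(0,1)$ entries.
\item Multiply from the left by a Haar orthogonal matrix.
\end{enumerate}
The output $Y$ has $\bar n=Nq+m$ rows. The last step can be skipped if only $Y'Y$ is used.

For a variable with family $\cD$, let $\alpha\in\HH$ be the vector of expected order statistics of $b$ independent scores under $\cD(0)$, and put $\rho=\alpha'\E(w)/q$. We call the template \emph{admissible} if
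\[
|w|^2\sim\chi^2_q,\qquad \E\sum_rw_r^3=0,\qquad\rho\ge0,
\]
and a uniform shuffle of its coordinates has a bounded density with respect to the standard Gaussian law on $\HH$. We call it \emph{Gaussian} if this density is $1$, and \emph{balanced} if
\begin{align}\label{eq:balance}
\sum_r\alpha_r\E(w_r^2)=0,\qquad \E\{(|w|^2-q-2)w\}=0.
\end{align}
We use three templates. Below, $G$ is standard Gaussian on $\HH$.

The \emph{normal template} is $G$ sorted in increasing order. It is admissible and Gaussian.

For the \emph{median template}, let $b$ be even. Sort $G$ and shuffle its lower and upper halves separately, except that all coordinates are shuffled if $|G|^2\le t_q$. Here $t_q\in(0,q+2)$ solves
\[
\E\bigl[|G|(|G|^2-q-2)1\{|G|^2>t_q\}\bigr]=0 .
\]
A solution exists because the expectation equals $-\E|G|$ at $0$ and is positive at $q+2$. This template is admissible and Gaussian, and has $\rho>0$. It is balanced for every family, because $\E(w_r^2)$ does not depend on $r$ and $|G|$ is independent of $G/|G|$.

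The \emph{efficient template} points nearly in the direction of $\alpha$, with a rare correction that cancels its skewness. It is not Gaussian, and is constructed in the proof of Theorem~\ref{theo:optimal}.

\subsection{Approximation in total variation}

\begin{theorem}\label{theo:main}
Let Assumption~\ref{as:reg} hold, with $\lambda\le M$ and $n\ge b$. Let the templates be admissible with densities at most $M$, and let $p_*$ of them be non-Gaussian. Put $c_j=\rho_j^2Nq/\bar n$. Then
\begin{align}\label{eq:main}
\TV\bigl(Y,\N_p(0,R_c)^{\otimes\bar n}\bigr)\le
C\left\{\frac nm\,\zeta+\frac{n\sqrt{1+p_*}}{m^{3/2}}+\frac mn\lambda^2+\sqrt n\,\lambda\delta^2\right\},
\end{align}
where $\zeta=\lambda$ in general and $\zeta=\lambda\delta$ if all templates are balanced. The constant $C$ depends only on $b$ and $M$.
\end{theorem}

The rotation mixes each block with the $m$ Gaussian rows. This shrinks the degree-$k$ Hermite component of the block's density by a factor of order $m^{-k/4}$, and removes it if $k$ is odd. Degree two carries the covariance, so degree four is the leading error. The conditions on the templates control that term.

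\begin{corollary}\label{cor:free}
Let Assumption~\ref{as:reg} hold. Use the median template for all variables, with $m=\lceil n^{3/4}\rceil$. If $\lambda$ is bounded and $\sqrt n\,\lambda\delta^2\to0$, then the left-hand side of \eqref{eq:main} tends to zero, for arbitrary $p$ and $d$.
\end{corollary}

Indeed, here $p_*=0$ and $\zeta=\lambda\delta=o(n^{-1/4})$. This version of the procedure uses nothing about the families $\cD_j$.

\subsection{The optimal signal strength}

We now let $A$ range over sets $\Theta_n$ and allow arbitrary conversions.

\begin{assumption}\label{as:theta}
The families come from a fixed finite list satisfying Assumption~\ref{as:reg}, and $p_\cD$ variables have family $\cD$. Moreover:
\begin{enumerate}
\item[(i)] $\sup_{A\in\Theta_n}(\lambda+\sqrt n\,\lambda\delta^2)\to0$.
\item[(ii)] $\Theta_n$ contains $A=0$. For each $\cD$ there is $k=k_n\in[2,p_\cD]$ such that $\Theta_n$ contains every one-component model with $\lambda\le n^{-1/2}$ whose non-zero loadings have equal modulus and lie on exactly $k$ variables of family $\cD$.
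\end{enumerate}
\end{assumption}

The constructions use only (i) and the impossibility results use only (ii). Since $k$ is arbitrary, both sparse and dense models are covered. An example is $\Theta_n=\{\lambda\le\lambda_n,\ \delta\le n^{-1/4}\}$ with $n^{-1/2}\le\lambda_n\to0$.

Assign a fixed factor $c_\cD$ to each family. We call $c$ \emph{reachable} if there are Markov kernels $T_n$ such that
\[
\sup_{A\in\Theta_n}\TV\bigl(T_nP_A,\N_p(0,R_c)^{\otimes n}\bigr)\to0 .
\]
The kernels may depend on the families and on $\Theta_n$, but not on $A$. Let $\cI_\cD$ and $\cJ_\cD$ be given by \eqref{eq:IJ}, with quantiles taken under $\cD(0)$.

\begin{theorem}\label{theo:optimal}
Let Assumption~\ref{as:theta} hold.
\begin{enumerate}
\item[(a)] Suppose that each family satisfies either $c_\cD<\cJ_\cD$, or both $c_\cD<\cI_\cD$ and $p_\cD=o(n)$. Then $c$ is reachable by the above procedure.
\item[(b)] Every reachable $c$ satisfies $c_\cD\le\cI_\cD$. If $p_\cD/n\to\infty$, it satisfies $c_\cD\le\cJ_\cD$.
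\item[(c)] If $\cD(0)$ is discrete with finite entropy and $\limsup p_\cD/n>0$, then there is $\varepsilon>0$ such that every reachable $c$ satisfies $c_\cD\le(1-\varepsilon)\cI_\cD$.
\end{enumerate}
\end{theorem}

Any conversion must couple the Gram matrix of the scores with a Gaussian Gram matrix. When $p=o(n)$, this is possible with negligible loss. When $p/n\to\infty$, a Gram matrix determines the data up to a rotation of the rows, and rotations offer too little freedom to improve on coupling the entries one at a time. The best such coupling gives $\cJ$.

\subsection{The opposite direction}

We say that $c$ \emph{generates the data} if there are Markov kernels $T_n$ such that
\[
\sup_{A\in\Theta_n}\TV\bigl(T_n\N_p(0,I_p+\Sigma_c)^{\otimes n},P_A\bigr)\to0 .
\]
With $\xi\sim\cD(0)$ and $\varphi$ the standard normal density, define
\[
\cK_\cD=\sup_{x:\,0<\mathrm P(\xi>x)<1}
\left[\frac{\E\{s(\xi)1(\xi>x)\}}{\varphi\{\Phi^{-1}(\mathrm P(\xi>x))\}}\right]^2 .
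\]

\begin{theorem}\label{theo:reverse}
Let Assumption~\ref{as:theta} hold. If $c$ generates the data and $p_\cD/n\to\infty$, then $c_\cD\ge\cK_\cD$. For the normal and Bernoulli types, $\cK_\cD$ equals $\tau^{-2}$ and $1$, respectively, and these values generate the data exactly. For the exponential and Poisson types, $\cK_\cD=\infty$.
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{The four variable types}

Table~\ref{tab} lists the constants. The discrete entries follow from $\int_u^1\Phi^{-1}=\varphi(\Phi^{-1}(u))$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Type & $\cI$ & $\cJ$ & $\cK$\\
\midrule
Normal & $\tau^{-2}$ & $\tau^{-2}$ & $\tau^{-2}$\\
Exponential & $1$ & $\{\int_0^1\Phi^{-1}(u)\log u\,du\}^2\approx0.82$ & $\infty$\\
Poisson & $e^\mu$ & $[\sum_{x\ge0}\varphi\{\Phi^{-1}(\mathrm P(\xi>x))\}]^2$ & $\infty$\\
Bernoulli & $\varphi(\mu)^2/[\Phi(\mu)\{1-\Phi(\mu)\}]$ & $\cI^2$ & $1$\\
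\bottomrule
\end{tabular}
\caption{Optimal signal factors for conversion to PPCA when $p=o(n)$ ($\cI$), to PPCA when $p/n\to\infty$ ($\cJ$), and from PPCA when $p/n\to\infty$ ($\cK$).}
\label{tab}
\end{table}

For instance, suppose that only the signs of a PPCA sample are kept. If $p=o(n)$, a Gaussian sample can be rebuilt with the classical efficiency $2/\pi$. If $p/n\to\infty$, the best possible efficiency is $4/\pi^2$. For rare events the gap is unbounded, since $\cJ/\cI=\cI\to0$ as $\mu\to-\infty$.

\subsection{Sparse loadings and the latent dimension}

Consider one component with $k$ loadings of equal modulus, so that $\sqrt n\,\lambda\delta^2=\sqrt n\,\lambda^2/k$. Theorem~\ref{theo:optimal}(a) applies whenever $\lambda\to0$ and $\lambda=O(k/\sqrt n)$. For $k=o(\sqrt n)$, this range extends up to the conjectured computational threshold $k/\sqrt n$ of sparse PCA \citep{bb}. For $k/\sqrt n\to\infty$, Corollary~\ref{cor:free} allows any bounded $\lambda$. The conversion preserves the support of the loadings. Hence every correlation-based guarantee for Gaussian sparse PCA in these ranges holds for mixed-type data at a constant multiple of the signal. For binary data, thresholding transfers algorithms in the other direction as well.

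Next, in the setting of Corollary~\ref{cor:free}, let $d$ be fixed and $p/n\to\gamma\in(0,\infty)$. Suppose that the $d$ leading eigenvalues of $\Sigma_c$ have limits above $\sqrt\gamma$. For a Gaussian sample and every sufficiently small $\varepsilon>0$, exactly $d$ sample eigenvalues exceed $(1+\sqrt\gamma)^2+\varepsilon$ with probability tending to one \citep{baik}. Standardization changes the eigenvalues by a factor $1+o(1)$. Thus the same count for $Y'Y/\bar n$ estimates $d$ consistently, with unknown distributions and links. Likewise, any limit law for a statistic of the Gaussian sample correlation matrix holds for $Y$.

\section{Discussion}\label{sec:disc}

For small loadings, mixed-type PCA reduces to Gaussian PCA in every dimension, but the Fisher information does not give the cost when $p/n\to\infty$. This is compatible with channel universality. A method designed for one task may attain the Fisher constant, while Theorem~\ref{theo:optimal} shows that no conversion attains it for all tasks at once.

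Our results do not cover strong factors that load heavily on many variables. The constant in Theorem~\ref{theo:main} grows quickly with $b$, and we make no claim about small samples. We also leave open the optimal factor when $p/n$ has a finite positive limit, the optimal factor when $\lambda$ does not vanish, and the cost of the opposite conversion when $p=O(n)$.

\appendix
\section{Auxiliary results and proofs}\label{sec:proofs}

Until the end of the proof of Theorem~\ref{theo:main}, constants depend only on $b$ and $M$ unless stated otherwise. We identify $\HH$ with $\R^q$. Densities, integrals and norms of functions refer to the standard Gaussian measure. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix.

For a function $F$ on $\R^{q\times p}$, let $F_k$ be its Hermite component of total degree $k$, and let $F^\circ(v)$ be the average of $F(Ov)$ over orthogonal $q\times q$ matrices $O$. Define
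\[
(\Pi F)(y)=\E F(\Omega'y),\qquad y\in\R^{(q+m)\times p},
\]
where $\Omega$ is a uniform $(q+m)\times q$ matrix with orthonormal columns. If $F$ is the density of a block, then $\Pi F$ is the density obtained by appending $m$ Gaussian rows and rotating. The map $\Pi$ is a contraction in $L^1$.

\begin{lemma}\label{lem:rot}
There are $\kappa=\kappa(q)>0$ and a random variable $T\in[0,1]$ with $\E e^{\kappa mT^2}\le2$ such that, for every $F\in L^2$,
\[
\|\Pi F\|^2\le\sum_{k\text{ even}}\E(T^k)\|F_k^\circ\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
We have $\Pi F=\Pi F^\circ$, and the odd components of $F^\circ$ vanish because $-I_q$ is orthogonal. Take independent copies $\Omega_1,\Omega_2$ and put $T=\|\Omega_1'\Omega_2\|$. For a standard Gaussian $y$,
\[
\|\Pi F\|^2=\E\{F^\circ(\Omega_1'y)F^\circ(\Omega_2'y)\}.
\]
Given $\Omega_1,\Omega_2$, the two arguments are standard Gaussian, with a cross-covariance of norm $T$. Components of different degrees are therefore uncorrelated. On degree $k$ the cross-covariance acts by its $k$th tensor power, which has norm $T^k$. This gives the inequality. Each of the $q^2$ entries of $\Omega_1'\Omega_2$ is distributed as a coordinate of a uniform unit vector in $\R^{q+m}$, and so is sub-Gaussian with variance proxy $1/m$. This gives the exponential moment.
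\end{proof}

\begin{lemma}\label{lem:tail}
Let $\ell_1,\ldots,\ell_p$ be random densities on $\R^q$. Let $\ell_1^0,\ldots,\ell_p^0$ be fixed densities whose components of degrees $1,2,3$ vanish. Put
\[
x=2\sum_j\|\ell_j-\ell_j^0\|^2,\qquad y=2\sum_j\|\ell_j^0-1\|^2,
\]
and $L(v)=\prod_j\ell_j(v_j)$, $F=\E L$, $F_k=\E L_k$. If $y\le\kappa m/4$ and $\E x^6<\infty$, then
\[
\|\Pi(F-1-F_2-F_4)\|_1\le C\,\E(1+x)^6\sqrt{1+y}\;m^{-3/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Condition on the $\ell_j$. The power series
\[
\sum_kt^k\|L_k\|^2=\prod_j\Bigl(1+\sum_{k\ge1}t^k\|(\ell_j)_k\|^2\Bigr)
\]
is dominated coefficientwise by $\exp\{x\psi_1(t)+y\psi_4(t)\}$, where $\psi_i$ has non-negative coefficients summing to at most one and no terms of degree below $i$. Hence, for $0\le t\le1$,
\[
\sum_{k\ge6}t^k\|L_k\|^2\le\sum_{r,s\ge0}\frac{x^ry^s}{r!\,s!}t^{\max(6,r+4s)}
\le C(1+x)^6\{(1+y)t^6+y^2t^8\}e^{xt+yt^4}.
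\]
The last step treats $s=0$, $s=1$ and $s\ge2$ separately.

If $x\le\sqrt m$, then $xt+yt^4\le\kappa^{-1}+\kappa mt^2/2$. Lemma~\ref{lem:rot} and $y\le\kappa m/4$ then give
\[
\|\Pi L_{\ge6}\|_1\le\|\Pi L_{\ge6}\|\le C(1+x)^3\sqrt{1+y}\;m^{-3/2}.
\]
If $x>\sqrt m$, the coefficient bound gives
\[
\|\Pi L_{\ge6}\|_1\le1+\|L_{\le5}\|\le C(1+x)^3\sqrt{1+y},
\]
and we may multiply the right-hand side by $x^3m^{-3/2}>1$. Now take expectations and recall that $\Pi$ removes odd components.
\end{proof}

For one variable and $\theta\in\R^b$, let $\ell^\theta$ be the density of the transformed block column when the inputs are independent with laws $\cD(\theta_1),\ldots,\cD(\theta_b)$. Let $P_\HH$ be the projection onto $\HH$.

\begin{lemma}\label{lem:rank}
Under the assumptions of Theorem~\ref{theo:main}, the following hold.
\begin{enumerate}
\item[(i)] The components of $\ell^0$ of degrees $1,2,3$ vanish, and $(\ell^0)^\circ=1$.
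\item[(ii)] For all $\theta$, we have $\ell^\theta=\ell^0+\dot\ell(\theta)+\ddot\ell(\theta)+O(|\theta|^3)$ in $L^2$, where $\dot\ell$ is linear and $\ddot\ell$ is quadratic, with bounded coefficients. Stopping after the first or second term leaves a remainder $O(|\theta|)$ or $O(|\theta|^2)$, respectively. Moreover, $\int v\,\dot\ell(\theta)=\rho P_\HH\theta$.
\item[(iii)] For a balanced template, $\dot\ell(\theta)_2=0$ and $\int(|v|^2-q-2)v\,\dot\ell(\theta)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For $k\le3$, a tensor in $\HH^{\otimes k}$ that is invariant under permutations of the $b$ coordinates is determined by the sum of its diagonal entries. Indeed, the invariant tensors in $(\R^b)^{\otimes k}$ are spanned by $\sum_re_r^{\otimes k}$ and by tensors having the all-ones vector as a factor. Projection onto $\HH^{\otimes k}$ removes the latter. The first three moment tensors of a shuffled template have diagonal sums $0,q,0$, so they equal the Gaussian ones. Together with $|w|^2\sim\chi_q^2$, this proves (i).

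Let $\pi$ be the rank vector and $g_\pi\le b!M$ the density of $w_\pi=(w_{\pi(i)})_i$ for fixed $\pi$. Then $\ell^\theta=\sum_\pi\mathrm P_\theta(\pi)g_\pi$. For small $\theta$, we have $\mathrm P_\theta(\pi)=\E_0\{1_\pi\prod_if_{\theta_i}(X_i)\}$, and Assumption~\ref{as:reg} gives the expansions. They extend to all $\theta$ because probabilities are bounded. At $\theta=0$ the ranks are uniform and independent of the order statistics. Thus, for any polynomial $g$,
\begin{align}\label{eq:lin}
\int g\,\dot\ell(\theta)=\sum_i\theta_i\,\E\{\alpha_{\pi(i)}\,g(w_\pi)\}.
\end{align}
The invariant tensor $\E(\alpha_\pi\otimes w_\pi)$ has diagonal sum $q\rho$, so it equals $\rho P_\HH$. This completes (ii).

By the first condition in \eqref{eq:balance}, the invariant tensor $\E(\alpha_\pi\otimes w_\pi\otimes w_\pi)$ vanishes. With \eqref{eq:lin}, this gives $\dot\ell(\theta)_2=0$. The second condition gives the last claim, since $w$ is independent of $\pi$.
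\end{proof}

Below, $W_k(R)$ is a possibly singular Wishart matrix with $k$ degrees of freedom and scale $R$. Summands are independent.

\begin{lemma}\label{lem:pool}
Let $R\succeq\frac23I_p$ and $\|R-I_p\|_F\le B$. Put $\bar R=(kR+mI_p)/(k+m)$. Then
\[
\TV\bigl(W_k(R)+W_m(I_p),\,W_{k+m}(\bar R)\bigr)\le C_B\frac mk\|R-I_p\|_F^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Put $R_s=\{kR+(s-k)I_p\}/s$. It suffices to compare $W_{s-1}(R_{s-1})+W_1(I_p)$ with $W_s(R_s)$ for $k<s\le k+m$, and to sum the errors.

Diagonalize $R$ and whiten by $R_s$. The second data matrix becomes standard Gaussian. The first has independent columns with covariances $I_s+e_jP$, where
\[
P=\mathrm{diag}\{1,-(s-1)^{-1},\ldots,-(s-1)^{-1}\}
\]
and the $e_j$ are the eigenvalues of $R_s^{-1}-I_p$. The $|e_j|$ are bounded away from one, and $\sigma:=\sum_je_j^2\le C\|R-I_p\|_F^2$.

Rotate the rows of the first matrix at random, which preserves its Gram matrix. Gaussian integration shows that its chi-squared divergence from the second satisfies
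\[
1+\chi^2=\E\prod_j\det(I_s-e_j^2P_1P_2)^{-1/2},\qquad P_i=\frac{s\,\omega_i\omega_i'-I_s}{s-1},
\]
with independent uniform unit vectors $\omega_1,\omega_2$. Put $t=\omega_1'\omega_2$ and $u=t^2+1/s$. On the span of $\omega_1,\omega_2$, the matrix $P_1P_2$ has trace $(s^2t^2-2s+2)/(s-1)^2$ and determinant $(s-1)^{-2}$. Its other eigenvalues equal $(s-1)^{-2}$. The moduli of its eigenvalues thus sum to $O(u)$, and each is at most one. Expanding the logarithm and then the exponential shows that the product equals
\[
1+\tfrac12\sigma\,\mathrm{tr}(P_1P_2)+O_B(\sigma^2u^2).
\]
Since $\E P_i=0$ and $\E u^2\le C/s^2$, we get $\chi^2\le C_B\sigma^2/s^2$. Each step therefore costs at most $C_B\sigma/k$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We may assume that $\delta$ and $(1+p_*)/m$ are below a small constant. Otherwise \eqref{eq:main} is trivial for large $C$, because $\lambda\ge\delta^2$ and $m\le n$.

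\emph{Step 1: one block and its Gaussian counterpart.} Let $V$ be a transformed $q\times p$ block with columns $V_j$, and put $\theta_j=(a_j'Z_i)_{i\le b}$. The density of $V$ is $F=\E\prod_j\ell_j$ with $\ell_j=\ell_j^{\theta_j}$. Unconditionally, the entries of a column of $X$ are i.i.d., so their ranks are uniform. Hence
\begin{align}\label{eq:marg}
\E\ell_j=\ell_j^0
\end{align}
for every $A$. In particular, $R=\E(V'V)/q$ has unit diagonal. Its other entries are those of the positive semi-definite matrix $\Psi_{jl}=\E(\eta_j'\eta_l)/q$, where $\eta_j=\int v\,\ell_j$. By Lemma~\ref{lem:rank}(ii), $\eta_j$ is $\rho_jP_\HH\theta_j$ plus a quadratic term plus $O(|\theta_j|^3)$. Odd Gaussian moments vanish, so
\begin{align}\label{eq:psi}
\Psi_{jl}=\rho_j\rho_l\,a_j'a_l+O(\delta^2|a_j||a_l|).
\end{align}
Thus $\|R-I_p\|_F\le C\lambda$. We may also assume that all $\Psi_{jj}\le1/24$, so that $R\succeq\frac23I_p$.

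Let $\tilde\eta_j\in\R^q$ be jointly centered Gaussian with $\E\tilde\eta_j\tilde\eta_l'=\Psi_{jl}I_q$. Let $\tilde\ell_j$ be the density of $\N_q(\tilde\eta_j,(1-\Psi_{jj})I_q)$. Then $\tilde F=\E\prod_j\tilde\ell_j$ is the density of a block $\tilde V$ with independent $\N_p(0,R)$ rows, and
\[
\|\tilde\ell_j-1\|^2=(1-\Psi_{jj}^2)^{-q/2}\exp\{|\tilde\eta_j|^2/(1+\Psi_{jj})\}-1 .
\]
Both this random variable and $\|\ell_j-\ell_j^0\|^2$ have $L^6$ norm at most $C|a_j|^2$. By Minkowski's inequality, Lemma~\ref{lem:tail} applies to both blocks with $\E x^6\le C$. For $F$ we have $y\le2Mp_*$, and for $\tilde F$ we have $y=0$.

An orthogonally invariant polynomial in $v_1,\ldots,v_p$ is a polynomial in their inner products. Since $\E V'V=\E\tilde V'\tilde V$, it follows that $F_2^\circ=\tilde F_2^\circ$. Lemmas~\ref{lem:rot} and~\ref{lem:tail} now give
\begin{align}\label{eq:block}
\|\Pi(F-\tilde F)\|_1\le\frac Cm\|F_4^\circ-\tilde F_4^\circ\|+\frac{C\sqrt{1+p_*}}{m^{3/2}} .
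\end{align}

\emph{Step 2: degree four.} We show that $\|F_4^\circ-\tilde F_4^\circ\|\le C\zeta$. Decompose degree four orthogonally according to the degrees $\mathbf k=(k_1,\ldots,k_p)$ in the separate columns. Averaging over rotations preserves this decomposition. We have
\[
F_{\mathbf k}=\E\prod_{j:k_j>0}(\ell_j)_{k_j},\qquad\text{and we put}\qquad a_{\mathbf k}=\prod_{j:k_j>0}|a_j| .
\]
If only one column is involved, then $F_{\mathbf k}^\circ=\tilde F_{\mathbf k}^\circ=0$, by \eqref{eq:marg} and Lemma~\ref{lem:rank}(i).

Otherwise all $k_j\le3$, so $\|(\ell_j)_{k_j}\|\le C|\theta_j|$ whenever $k_j>0$. H\"older's inequality gives $\|F_{\mathbf k}\|\le Ca_{\mathbf k}$. By Wick's formula, the Hermite coefficients of $\tilde F$ are sums over pairings that join different columns. Therefore
\begin{align}\label{eq:wick}
\|\tilde F_{\mathbf k}\|\le C\prod_j|a_j|^{k_j}.
\end{align}
The sum of $a_{\mathbf k}^2$ over these $\mathbf k$ is at most $C(\lambda^2+\lambda^3+\lambda^4)\le C\lambda^2$. This proves the claim with $\zeta=\lambda$.

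For balanced templates, it suffices to show that $\|F_{\mathbf k}^\circ-\tilde F_{\mathbf k}^\circ\|\le C\delta a_{\mathbf k}$. Replacing each $(\ell_j)_{k_j}$ by $\dot\ell_j(\theta_j)_{k_j}$ changes $F_{\mathbf k}$ by $O(\delta a_{\mathbf k})$. After this replacement there are three cases.
\begin{itemize}
\item If some $k_j=2$, the term vanishes by Lemma~\ref{lem:rank}(iii).
\item For degrees $(3,1)$ in columns $(j,l)$, the invariant subspace is spanned by $(|v_j|^2-q-2)v_j'v_l$. The term is orthogonal to this function, again by Lemma~\ref{lem:rank}(iii).
\item For degrees $(1,1,1,1)$, the coefficient tensor is $\E\bigotimes_j\rho_jP_\HH\theta_j$, while that of $\tilde F_{\mathbf k}$ is $\E\bigotimes_j\tilde\eta_j$. Both are Gaussian fourth moments, so they differ by $O(\delta^2a_{\mathbf k})$ by \eqref{eq:psi}.
\end{itemize}
In the first two cases, $\|\tilde F_{\mathbf k}\|\le C\delta a_{\mathbf k}$ by \eqref{eq:wick}. This proves the claim with $\zeta=\lambda\delta$.

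\emph{Step 3: replacement.} The matrix $Y'Y$ is the sum of $W_m(I_p)$ and $N$ independent copies of $V'V$. Replace these copies by copies of $\tilde V'\tilde V$, one at a time. Adding independent terms does not increase total variation, so each replacement costs at most
\[
\TV\bigl(V'V+W_m(I_p),\,\tilde V'\tilde V+W_m(I_p)\bigr)\le\|\Pi(F-\tilde F)\|_1 .
\]
By \eqref{eq:block} and Step 2, the total cost is bounded by the first two terms of \eqref{eq:main}. We arrive at $W_{Nq}(R)+W_m(I_p)$. Lemma~\ref{lem:pool} replaces this by $W_{\bar n}(\bar R)$, where $\bar R=I_p+(Nq/\bar n)(R-I_p)$, at the cost of the third term.

By \eqref{eq:psi}, $\|\bar R-R_c\|_F\le C\lambda\delta^2$. The eigenvalues of both matrices are bounded away from zero, so Pinsker's inequality replaces $\bar R$ by $R_c$ at the cost of the fourth term. Finally, $Y$ and a centered Gaussian sample are both invariant under rotations of the rows. They are thus obtained from their Gram matrices by the same Markov kernel, and \eqref{eq:main} follows.
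\end{proof}

We turn to the impossibility results. For $n\times p$ random matrices $S,H$ on a common probability space, with columns $S_j,H_j$, put
\[
\Gamma(S,H)=\frac1{np(p-1)}\sum_{j\ne l}\E\{(S_j'S_l)(H_j'H_l)\}.
\]
Functions are applied to matrices entrywise.

\begin{lemma}\label{lem:local}
Let the source be model \eqref{eq:model} with a single family, which has score $s$. Let the target be one of the following:
\begin{enumerate}
\item[(i)] model \eqref{eq:model} with a single family with score $\tilde s$. In this case let $h$ be bounded and centered at $\theta=0$, and put $\beta=\E_0(h\tilde s)$;
\item[(ii)] $\N_p(0,R_c)^{\otimes n}$ with a common factor $c$. In this case let $h(y)=y$ and $\beta=\sqrt c$.
\end{enumerate}
Suppose that the families satisfy Assumption~\ref{as:reg}, and that Markov kernels map the source to the target with error $o(1)$, uniformly over the loadings in Assumption~\ref{as:theta}(ii). Then the source data $X$ and the target data $\tilde X$ at $A=0$ can be coupled so that $\Gamma(s(X),h(\tilde X))\to\beta^2$.
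\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Apply the kernel to $X\sim P_0$. Couple its output with an exact null target sample $\tilde X$, so that the two differ with probability $o(1)$. Write $S=s(X)$ and $H=h(\tilde X)$.

Fix $\epsilon\in(0,1/2]$. Let $a\in\R^p$ have $k$ non-zero entries $\pm\delta$, where $n\binom k2\delta^4=\epsilon^2$. Then $\lambda\le2\epsilon/\sqrt n$, so $a$ is one of the assumed loadings. Conditioning on all $|Z_i|\le\log n$ changes the source law by $o(1)$. With $z$ so truncated, the likelihood ratio of one row is $1+\sum_{J\ne\emptyset}g_J$, where the functions
\[
g_J(x)=\E_z\prod_{j\in J}\{f_{za_j}(x_j)-1\},\qquad J\subset\mathrm{supp}(a),
\]
are orthogonal under the null. Assumption~\ref{as:reg} and the symmetry of $z$ give three facts.
\begin{itemize}
\item For a singleton, $\|g_J\|_2\le C\delta^2$, and $g_J$ does not depend on the signs of $a$.
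\item For a pair, $g_{\{j,l\}}=a_ja_ls(x_j)s(x_l)+o(\delta^2)$ in $L^2$.
\item The larger sets satisfy $\sum_{|J|\ge3}\|g_J\|_2^2\le C(\lambda\log^2n)^3=o(1/n)$.
\end{itemize}
Hence $n\sum_J\|g_J\|_2^2\le C\epsilon^2+o(1)$. Multiplying over the rows, the full likelihood ratio is
\begin{align}\label{eq:LR}
L_a=1+B_a+\Delta_a(S)+r_a,\qquad \Delta_a(S)=\sum_{j<l}a_ja_lS_j'S_l .
\end{align}
Here $\|L_a\|_2\le C$ and $\|r_a\|_2\le C\epsilon^2+o(1)$. The term $B_a$ is a sum of functions of single entries, and does not depend on the signs of $a$.

The statistic $\Delta_a(H)$ is multilinear of degree two in independent centered variables with bounded fourth moments. So its $L^2$ and $L^4$ norms are $O(\epsilon)$. The target likelihood ratio $\tilde L_a$ is bounded in $L^2$ and satisfies
\begin{align}\label{eq:target}
\E\{\tilde L_a\Delta_a(H)\}=\beta^2\epsilon^2+O(\epsilon^3)+o(1).
\end{align}
In case (i), this follows from \eqref{eq:LR} for the truncated target. In case (ii), it follows from $(R_c)_{jl}=ca_ja_l\{1+o(1)\}$ for $j\ne l$ and $\|\tilde L_a\|_2^2=\det\{I_p-(R_c-I_p)^2\}^{-n/2}$.

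The assumption on the kernels and the bound on $\|L_a\|_2$ give
\[
\E\{L_a(X)g(\tilde X)\}=\E\{\tilde L_a(\tilde X)g(\tilde X)\}+o(1),
\]
uniformly in $a$ and $|g|\le1$. This extends to $g=\Delta_a(H)$. Indeed, truncating it at level $u$ changes each side by $O(1/u)$, by the $L^2$ and $L^4$ bounds. Combining this with \eqref{eq:LR} and \eqref{eq:target} yields
\[
\E[\{B_a+\Delta_a(S)\}\Delta_a(H)]=\beta^2\epsilon^2+O(\epsilon^3)+o(1).
\]
Average over uniform signs and a uniform support of $a$. The term with $B_a$ vanishes, and the other becomes $\epsilon^2\Gamma(S,H)$. The coupling does not depend on $\epsilon$, so we may let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

We use the following standard fact \citep{bobkov}. If $h$ is square integrable and $h^\uparrow$ is a sorted sample from its law, viewed as a step function on $(0,1)$, then
\begin{align}\label{eq:order}
\E\|h^\uparrow-Q_h\|_{L^2(0,1)}^2\to0
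\end{align}
as the sample size grows. By Jensen's inequality, the expected order statistics also converge to $Q_h$ in $L^2(0,1)$. Write $\cJ(h)=(\int_0^1Q_h\Phi^{-1})^2$.

\begin{lemma}\label{lem:couple}
Let $H$ have i.i.d.\ entries distributed as a fixed centered variable $h$ with $0<\E h^4<\infty$, and let $Y$ have i.i.d.\ $\N(0,1)$ entries. For every coupling of these $n\times p$ matrices, the following hold.
\begin{enumerate}
\item[(i)] $\Gamma(H,Y)\le\E h^2$.
\item[(ii)] If $p/n\to\infty$, then $\Gamma(H,Y)\le\cJ(h)+o(1)$.
\item[(iii)] If $h$ is discrete with finite entropy and $p\ge\gamma n$ for a fixed $\gamma>0$, then $\Gamma(H,Y)\le(1-\varepsilon)\E h^2$ for large $n$. Here $\varepsilon>0$ depends only on $\gamma$ and the entropy.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Part (i) is the Cauchy--Schwarz inequality.

For (ii), let $h_i\in\R^p$ be the rows of $H$. The terms with $j=l$ are non-negative, so
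\[
np(p-1)\Gamma(H,Y)\le\E\|HY'\|_F^2=\sum_i\E|Yh_i|^2 .
\]
Let $\bar h$ and $\bar g$ be the expected order statistics of a row of $H$ and of $Y$. Let $\mathcal U$ be the set of permutations of $\bar h$. Then
\[
|Yh_i|\le\max_{u\in\mathcal U}|Yu|+\|Y\|\,|h_i^\uparrow-\bar h| .
\]
By \eqref{eq:order}, $|h_i^\uparrow-\bar h|/\sqrt p$ tends to zero in $L^2$. It is bounded in $L^4$, so it tends to zero in $L^3$. Since $\|Y\|/\sqrt p$ is bounded in $L^6$, the second term has $L^2$ norm $o(p)$.

For the first term, the Chevet--Gordon inequality \citep{gordon} gives, with $g\sim\N_p(0,I_p)$,
\[
\E\max_{u\in\mathcal U}|Yu|\le\E\max_{u\in\mathcal U}g'u+\sqrt n\,|\bar h|
=\bar g'\bar h+O(\sqrt{np})=p\{\sqrt{\cJ(h)}+o(1)\}.
\]
Its variance is at most $|\bar h|^2=O(p)$, by the Gaussian Poincar\'e inequality. Hence $\E|Yh_i|^2\le p^2\{\cJ(h)+o(1)\}$, uniformly in $i$, which proves (ii).

For (iii), normalize $\E h^2=1$ and suppose that $\Gamma(H,Y)>1-\varepsilon$. Put $r=\lfloor n\min(\gamma/2,1/4)\rfloor$. By averaging, there are two disjoint sets of $r$ columns whose submatrices satisfy
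\[
\E\|H_{(1)}'H_{(2)}-Y_{(1)}'Y_{(2)}\|_F^2\le2\varepsilon nr^2 .
\]
With probability at least $1/2$, the squared distance is therefore at most $4\varepsilon nr^2$.

Let $\mathsf e$ be the entropy of $h$. By the law of large numbers, $(H_{(1)},H_{(2)})$ lies in a fixed set of at most $e^{2(\mathsf e+1)nr}$ points with probability $1-o(1)$. Also, the least singular value of $Y_{(1)}$ exceeds $\sqrt n/3$ with probability $1-o(1)$. Given such a $Y_{(1)}$, the matrix $Y_{(1)}'Y_{(2)}$ has Lebesgue density at most $(2\pi n/9)^{-r^2/2}$. A ball of squared radius $4\varepsilon nr^2$ in $\R^{r^2}$ has volume at most $(8\pi e\varepsilon n)^{r^2/2}$. A union bound gives
\[
\tfrac12-o(1)\le e^{2(\mathsf e+1)nr}(36e\varepsilon)^{r^2/2}.
\]
For small $\varepsilon$ the right-hand side tends to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:optimal}]
(a) Let $b\to\infty$. By \eqref{eq:order}, $|\alpha|^2/b\to\cI$, and the normal template has $\rho^2\to\cJ$.

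We now construct the efficient template. Put $\hat\alpha=\alpha/|\alpha|$ and $\hat e=P_\HH e_1/|P_\HH e_1|$. Since $\sum_r\alpha_r^4\le b\,\E s^4$, we have
\[
\Bigl|\sum_r\hat\alpha_r^3\Bigr|\le\max_r|\hat\alpha_r|\to0,\qquad\text{whereas}\qquad\sum_r\hat e_r^3\to1 .
\]
With probability $1-t$, let $\omega$ be uniform on the cap of radius $1/b$ around $\hat\alpha$ in the unit sphere of $\HH$. With probability $t$, let it be uniform on the corresponding cap around $\hat e$ or $-\hat e$. For large $b$, we can choose this sign and $t=o(1)$ so that $\E\sum_r\omega_r^3=0$. Multiply $\omega$ by an independent $\chi_q$ variable. The resulting template is admissible, and
\[
\rho=\E(\chi_q)\,|\alpha|\,\hat\alpha'\E(\omega)/q\to\sqrt{\cI}.
\]

Use the normal template for the families with $c_\cD<\cJ_\cD$, and the efficient template for the others. Then $p_*=o(n)$. Fix $b$ so large that $\rho^2(1-1/b)>c_\cD$ for every family, and enlarge $M$ to bound the template densities. Take $m=n-Nq$, so that $\bar n=n$ and $m\ge n/b$.

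Shuffling a template with a prescribed probability multiplies $\rho$ by any desired number in $[0,1]$ and leaves $\ell^0$ unchanged. For large $n$ we can thus arrange that $\rho^2Nq/n=c_\cD$ exactly. Theorem~\ref{theo:main} bounds the error by
\[
C\bigl\{\lambda+\sqrt{(1+p_*)/n}+\sqrt n\,\lambda\delta^2\bigr\},
\]
which tends to zero uniformly over $\Theta_n$.

(b), (c) Restrict the loadings to the variables of family $\cD$. In both experiments, the other columns are then independent of these and have a known law. They can be generated by the kernel on input and discarded on output, so we may assume that there is only one family. Lemma~\ref{lem:local}(ii) gives couplings with $\Gamma(s(X),Y)\to c_\cD$. The claims follow from the three parts of Lemma~\ref{lem:couple}, along a subsequence in case (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:reverse}]
Restrict to one family as above. PPCA with factor $c$ is model \eqref{eq:model} for the family $\N(\sqrt c\,\theta,1)$, whose score is $\sqrt c\,y$. Take $h=1(\xi>x)-\mathrm P(\xi>x)$, for which $\cJ(h)=\varphi\{\Phi^{-1}(\mathrm P(\xi>x))\}^2$. Lemmas~\ref{lem:local}(i) and~\ref{lem:couple}(ii) give
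\[
\{\E(hs)\}^2=\lim c\,\Gamma(Y,H)\le c\,\cJ(h).
\]
Taking the supremum over $x$ yields $c\ge\cK_\cD$.

For the normal type, the ratio defining $\cK_\cD$ equals $1/\tau$ for every $x$. For the Bernoulli type, its numerator and denominator both equal $\varphi(\mu)$. The maps $Y_{ij}\mapsto\mu+\tau Y_{ij}$ with $c=\tau^{-2}$, and $Y_{ij}\mapsto1(\mu+Y_{ij}>0)$ with $c=1$, produce these two types exactly.

For the remaining types, recall that $\varphi(\Phi^{-1}(u))\sim u\sqrt{2\log(1/u)}$ as $u\to0$. In the Poisson case, put $u=\mathrm P(\xi>x)$ and let $x\to\infty$. The numerator is at least $u(x-e^\mu)$, while $\log(1/u)\sim x\log x$, so the ratio diverges. In the exponential case, after the change of sign, put $u=\mathrm P(\xi\le x)$ and let $x\to-\infty$. The numerator equals $u\log(1/u)$, and the ratio diverges again.
\end{proof}

\end{document}
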